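# The Price of Removing the Bias of Split Gibbs Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** The split Gibbs sampler converges at a rate that does not depend on the dimension $d$, but its limit is not the posterior distribution. We ask how much of this rate can be kept if the instrumental model is redesigned to remove the bias. For smooth, strongly log-concave targets with a fixed condition number and a fixed number of shards, we find the answer up to logarithmic factors. With scalar penalties and total variation bias $\epsilon\le d^{-2}$, the best worst-case relaxation time is $\sqrt{d\min\{d,\log(1/\epsilon)\}}$. With arbitrary Gaussian conditionals and no bias, it is $d^{2/3}$. A lower bound of order $\sqrt d$ at small bias persists for every family of log-concave conditionals of polynomial description length. The lower bounds allow unlimited computation, and the upper bounds are attained by distributed schemes.

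## 1 Introduction

Many Markov chain Monte Carlo (MCMC) methods introduce auxiliary variables given which the parameter of interest is Gaussian. Some constructions are exact but tied to a model, such as those for probit and logistic regression (Albert and Chib, 1993; Polson et al., 2013) or for products of Gaussian mixtures (Kuric et al., 2025). Others are generic but approximate. The main example is the split Gibbs sampler (SGS) of Vono et al. (2019) and Rendell et al. (2021), which borrows variable splitting from the alternating direction method of multipliers (ADMM).

Vono, Paulin and Doucet (2022) proved that SGS has a dimension-free convergence rate at a fixed penalty $\rho$. The dimension returns through the bias: their choice $\rho^2\asymp\epsilon/d$ gives relaxation time $O(d/\epsilon)$. They also observed that a factor which is already a Gaussian convolution can be deconvolved in advance, so that it causes no bias. One could go much further by modifying all the potentials, adding dual variables, or using random and matrix-valued penalties. *Can any such design be both unbiased and dimension-free? If not, what is the best rate?*

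*Contributions.*

- We construct well-conditioned targets on which no nearly unbiased augmentation with parametric log-concave conditionals is dimension-free (Theorem 5).
- We determine the optimal trade-off between bias and relaxation time for scalar penalties, from $\epsilon=d^{-2}$ down to $\epsilon=0$ (Theorem 6).
- We show that the optimal exponent for exact Gaussian augmentation is $2/3$ (Theorem 7). Matrix-valued penalties are thus polynomially better than scalar ones when no bias is allowed.

*Notations and conventions.* We write $\mu(F)=\int F\,d\mu$ and $\|\mu-\nu\|_{\rm TV}=\sup_A|\mu(A)-\nu(A)|$. The closed ball of radius $r$ about the origin is $B_r$, and $\gamma_s$ denotes $\mathcal N(0,sI)$ or its density. Gaussian and log-concave laws may be degenerate. The positive constants $c,C$ depend only on $b$ and $\kappa$ below and may change between occurrences. Unless stated otherwise, $d$ is sufficiently large in terms of $b$ and $\kappa$.

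## 2 Background and Problem Formulation

### 2.1 Bayesian Model

The posterior on $\mathbb R^d$ is $\pi\propto e^{-U}$, where $U=\sum_{i=1}^bU_i$ and node $i$ holds $U_i$. We fix $b\ge1$ and $\kappa>1$.

**Assumption 1.** Each $U_i$ is twice continuously differentiable, with $I\preceq\nabla^2U_i\preceq\kappa I$.

Let $\theta^\star$ minimize $U$. Adding linear terms with zero sum, we may assume that $\nabla U_i(\theta^\star)=0$ for all $i$.

### 2.2 Instrumental Models

In SGS, node $i$ draws $z_i$ from the density proportional to $e^{-U_i(z)}\gamma_{\rho^2}(z-\theta)$. The master then draws $\theta$ from $\mathcal N(\bar z,\rho^2I/b)$, where $\bar z$ is the average of the $z_i$. We retain only the two-block structure.

**Definition 1.** An *augmentation* is a probability measure $\Pi(d\theta,d\zeta)=\omega(d\zeta)q_\zeta(d\theta)$. Its $\theta$-marginal is denoted by $\tilde\pi$, and its *bias* is $\|\tilde\pi-\pi\|_{\rm TV}$. It is *Gaussian* if every $q_\zeta$ is Gaussian, and *scalar* if in addition every covariance matrix is a multiple of $I$.

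The Gibbs sampler for $\Pi$ induces a positive reversible kernel $P$ on $\theta$. Its Dirichlet form and relaxation time (inverse spectral gap) are

$$
\mathcal E_\Pi(F)=\int{\rm Var}_{q_\zeta}(F)\,d\omega=\inf_{\hat F}\int\big(F(\theta)-\hat F(\zeta)\big)^2d\Pi,
\qquad
t_{\rm rel}=\sup_F\frac{{\rm Var}_{\tilde\pi}(F)}{\mathcal E_\Pi(F)}. \tag{1}
$$

The infimum makes sense for any finite measure $\Pi$ and increases with $\Pi$. We study

$$
T_{\rm Gauss}(d,\epsilon)=\sup_\pi\ \inf_\Pi\ t_{\rm rel},
$$

where $\pi$ satisfies Assumption 1 and $\Pi$ is Gaussian with bias at most $\epsilon$. We define $T_{\rm scal}(d,\epsilon)$ likewise for scalar augmentations.

Here $\Pi$ may depend on $\pi$ in any way. Our constructions nevertheless keep the architecture of SGS. The master broadcasts $\theta$ and possibly some random choices. The nodes reply independently, each using its own potential, $\theta^\star$ and precomputed constants. A node may *veto* by returning $\theta$ with $\rho=0$, in which case $q_\zeta=\delta_\theta$.

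To go beyond Gaussian conditionals we need a measure of the size of a family.

**Definition 2.** A family $\mathcal Q$ of laws on $\mathbb R^d$ has *description length* at most $N$ if its members with $\int|x|^2dq\le d^2/2$ can be partitioned into at most $e^N$ classes of 1-Wasserstein diameter at most $e^{-d}$.

Rounding the mean and a square root of the covariance shows that Gaussian laws have description length at most $d^4$. If the master decodes its conditional from $N$ bits by a fixed rule, the description length is at most $N$.

### 2.3 An Exact Split Sampler and Its Connection with ADMM

Let $D_i(\theta,z)=U_i(\theta)-U_i(z)-\nabla U_i(z)^\top(\theta-z)$, which lies in $[0,\kappa|\theta-z|^2/2]$.

> **Algorithm 1** (one iteration, with $\rho^2=1/(2b\kappa d)$).
>
> 1. Node $i$ draws $z_i\sim\mathcal N\big(\theta,\frac{\rho^2}{1-\kappa\rho^2}I\big)$.
> 2. With probability $\exp\{D_i(\theta,z_i)-\kappa|\theta-z_i|^2/2\}$, it sends $z_i$ and $u_i=\nabla U_i(z_i)$. Otherwise it vetoes.
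> 3. If no node vetoes, the master draws $\theta\sim\mathcal N\big(\frac1b\sum_i(z_i-\rho^2u_i),\frac{\rho^2}{b}I\big)$.

When $\theta\sim\pi$, the joint density of $\theta$ and the accepted $z_i$ is proportional to

$$
\exp\Big\{-\sum_i\Big[U_i(z_i)+u_i^\top(\theta-z_i)+\frac{|\theta-z_i|^2}{2\rho^2}\Big]\Big\}. \tag{2}
$$

The sum is the augmented Lagrangian of ADMM, with multipliers $u_i$. Gradients and Gaussian auxiliary variables were combined earlier, in Metropolis form, by Titsias and Papaspiliopoulos (2018).

**Proposition 3.** *For every $d\ge1$, Algorithm 1 is the Gibbs sampler of an unbiased scalar augmentation, and $t_{\rm rel}\le6b\kappa d$. If $\pi(F\ne0)\le u$, then*

$$
\mathcal E_\Pi(F)\ge c\min\{1,d^{-1}\log(1/u)\}\,\pi(F^2). \tag{3}
$$

*Proof.* See Appendix A.

## 3 Quantitative Results on the Bias of Wide Conditionals

### 3.1 Results

A fast sampler needs wide conditionals. We show that, for a suitable target, a single test function separates $\pi$ from all wide members of a given family.

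Let $1\le\lambda^2\le d/2$ and $N\ge d$. With a large constant $C_0$, fixed in the proof, set

$$
\ell^2=C_0\lambda^{-1}\sqrt d\,\log^{3/2}d,\qquad \tau=20\,\ell^2\log N .
$$

Call a law $q$ *spread* if $\int|x|^2dq\le d^2/2$ and some probability measure $q'\le2q$ carried by $B_d$ satisfies

$$
(q'\otimes q')\big(|x-x'|^2\le\tau\big)\le e^{-\lambda^2}N^{-10}. \tag{4}
$$

**Proposition 4.** *Let $\mathcal Q$ have description length at most $N$, and let $m=b(\kappa+1)/2$. There is a smooth compactly supported $\psi$ such that $U(x)=m|x|^2/2+\psi(x)$ and $U_i=U/b$ satisfy Assumption 1, with $|\theta^\star|\le\sqrt d$. For this target there is a function $\varphi$ with*

$$
0\le\varphi\le Ce^{\lambda^2},\qquad \pi(\varphi)\le Cd^{-3},\qquad q(\varphi)\ge\tfrac13\ \text{ for every spread }q\in\mathcal Q .
$$

*Consequently, if an augmentation has conditionals in $\mathcal Q$ and bias at most $\epsilon$, then $q_\zeta$ is not spread outside a set of $\omega$-probability at most $C(d^{-3}+e^{\lambda^2}\epsilon)$.*

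*Proof.* See Appendix B.

The perturbation $\psi$ comes from a Gaussian random field with correlation length $\ell$. The target avoids the peaks of this field, whereas a spread law with few parameters cannot.

### 3.2 Illustration on Toy Models

The usual test cases cannot reveal this obstruction. A Gaussian target has an exact Gaussian augmentation with constant $\zeta$ and $t_{\rm rel}=1$. If every $U_i$ is a sum of functions of single coordinates, Algorithm 1 can be run independently in each coordinate. This is an exact Gaussian augmentation with diagonal covariances, and $t_{\rm rel}\le6b\kappa$ in every dimension.

## 4 Main Results: Optimal Relaxation Times

### 4.1 Lower and Upper Bounds

The three theorems below are proved in Appendix C.

**Theorem 5 (Log-concave conditionals).** *Let $\mathcal Q$ be a family of log-concave laws with description length at most $N$, where $N\ge d$. There is a target satisfying Assumption 1 for which every augmentation with conditionals in $\mathcal Q$ and bias at most $\epsilon$ obeys*

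$$
\frac1{t_{\rm rel}}\le C\Big(\frac{\log^{3/2}d\,\log N}{\sqrt d}+\epsilon\Big).
$$

A bounded relaxation time with vanishing bias therefore requires $N\ge\exp(c\sqrt d/\log^{3/2}d)$, where $c$ also depends on the bound.

**Theorem 6 (Scalar penalties).** *Let $0\le\epsilon\le d^{-2}$ and $L=\min\{d,\log(1/\epsilon)\}$. Then*

$$
c\,\frac{\sqrt{dL}}{\log^{5/2}d}\le T_{\rm scal}(d,\epsilon)\le C\sqrt{dL}.
$$

At $\epsilon=0$ this shows that Algorithm 1 is optimal among scalar schemes, up to logarithms. For $L<d$, the upper bound is attained by ordinary SGS updates with random penalties and vetoes.

**Theorem 7 (Exact Gaussian augmentation).**

$$
c\,\frac{d^{2/3}}{\log^{5/3}d}\le T_{\rm Gauss}(d,0)\le C\,d^{2/3}\log^{1/3}d .
$$

The exponent has a simple explanation, ignoring logarithms. Exactness forces the conditional covariances to have bounded eigenvalues, so a conditional of rank $j$ has squared step length $O(j)$. Proposition 4 with $\lambda^2\approx j$ limits conditionals of higher rank to $\sqrt{d/j}$. The two limits meet at $j=d^{1/3}$. Conversely, on a random affine subspace of that dimension, every $U_i$ is typically within a constant of a quadratic on the region that matters.

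| Master conditional | Bias $d^{-K}$, fixed $K\ge2$ | No bias |
|---|---|---|
| Gaussian, scalar covariance | $d^{1/2}$ | $d$ |
| Gaussian, arbitrary covariance | $d^{1/2}$ | $d^{2/3}$ |

*Table 1: Optimal worst-case relaxation times, up to logarithmic factors.*

**Remark 8.** Over-relaxation cannot restore a dimension-free rate. Consider any stationary scheme that alternates $\Pi$-preserving updates of $\zeta$ and of $\theta$, each with the other block fixed. By (1) and the triangle inequality, $\|F(\theta_t)-F(\theta_0)\|_2\le2t\,\mathcal E_\Pi(F)^{1/2}$. Some observable therefore needs order $\sqrt{t_{\rm rel}}$ iterations to decorrelate.

### 4.2 Comparison with Existing Results

Later work on splitting covers inexact local steps (Plassier et al., 2021) and entropy contraction, with sharper bias bounds in special cases (Yuan et al., 2023). Wang et al. (2026) remove the bias for linear Gaussian likelihoods. Exact augmentations have been analyzed for particular regression models (Lee and Zhang, 2024; Ascolani and Zanella, 2025). These results concern given schemes. We know of no earlier lower bound that holds for all Gaussian augmentations.

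The closest lower bounds are for Metropolized algorithms with a fixed form of proposal (Chewi et al., 2021; Lee et al., 2021). They use product targets, which are easy here by Section 3.2.

Our bounds do not restrict general samplers. High accuracy is achievable with about $d^{1/5}$ gradient queries (Chen et al., 2026), and constant accuracy with $d^{o(1)}$ queries (OpenAI, 2026). Theorem 5 thus separates parametric data augmentation from gradient-based sampling. The proximal sampler is outside its scope, because its conditional contains $U$ itself. Concentration was used to reach the scale $d^{-1/2}$ for that sampler by Fan et al. (2023), and Lemma 12 plays a similar role here.

## 5 Conclusion

The dimension-free rate of SGS cannot survive the removal of its bias, and Table 1 gives the best that can be retained. Our results count iterations at fixed $b$ and $\kappa$. Algorithm 1 needs one gradient and two function values per node and iteration. The two faster constructions use exact local computations and precomputed expectations, whose cost we do not bound. It remains open to determine $T_{\rm Gauss}$ between the two columns of Table 1, and at constant bias.

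## Appendix A. Preliminaries and Proof of Proposition 3

We use the following standard facts about a 1-strongly log-concave law with mode $\theta^\star$. It satisfies the log-Sobolev inequality with constant 1, and hence Gaussian concentration. By Bobkov and Götze (1999), $\mathbb Ee^{H-\mathbb EH}\le\mathbb Ee^{|\nabla H|^2}$. Finally, $\mathbb E|\theta-\theta^\star|^2\le d$. Applying this last bound, rescaled, to tilted laws and integrating gives

$$
\mathbb Ee^{v|\theta-\theta^\star|^2}\le e^{2dv},\qquad 0\le v\le1/4. \tag{5}
$$

**Lemma 9.** *Let $X$ be 1-strongly log-concave, and let $Y=X+\sqrt h\,\xi$ with $\xi$ an independent standard Gaussian vector and $0<h\le1$. Let $F$ be a square-integrable function of one of $X,Y$, and let $\mathcal V$ be its expected conditional variance given the other. Then $\mathcal V\ge\frac h{1+h}{\rm Var}(F)$. If $\mathbb P(F\neq0)\le u$, then also $\mathcal V\ge c\min\{1,h\log(1/u)\}\,\mathbb EF^2$.*

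*Proof.* Theorem 1.2 of Kook and Vempala (2025) gives $\|\mathbb E[F(X)|Y]\|_q\le\|F(X)\|_p$ whenever $p>1$ and $q-1=(p-1)(1+h)$. Take $q=2$, or take $p=2$ and pass to the adjoint. In either direction, conditional expectation is then a contraction from $L^{p}$ to $L^2$ for $p=(2+h)/(1+h)$.

Expanding this inequality at $1+tF$ as $t\to0$, first for bounded $F$, proves the first claim. Hölder's inequality gives $\|F\|_p^2\le u^{h/(2+h)}\,\mathbb EF^2$, which proves the second. ∎

The next lemma is the usual dyadic truncation argument (Bakry et al., 1995).

**Lemma 10.** *Suppose that $\mathcal E_\Pi(F)\ge\Gamma(\tilde\pi(F^2)-u/8)$ whenever $0\le F\le1$ and $u=\tilde\pi(F>0)\le1/2$. Then $t_{\rm rel}\le24/\Gamma$.*

*Proof.* Let $F$ be bounded with median zero. For $n\in\mathbb Z$, put $F_n^\pm=\min\{(F_\pm-2^n)_+,2^n\}$ and $u_n^\pm=\tilde\pi(F_\pm>2^n)$. Since $\sum_{n,\pm}|F_n^\pm(x)-F_n^\pm(y)|=|F(x)-F(y)|$,

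$$
\mathcal E_\Pi(F)\ge\sum_{n,\pm}\mathcal E_\Pi(F_n^\pm)\ge\Gamma\sum_{n,\pm}4^n\Big(u^\pm_{n+1}-\frac{u_n^\pm}8\Big)=\frac\Gamma8\sum_{n,\pm}4^nu_n^\pm\ge\frac\Gamma{24}\tilde\pi(F^2).\qquad∎
$$

*Proof of Proposition 3.* Let $\Pi$ be the joint law of $\theta\sim\pi$ and the replies. An accepted $z_i$ has sub-probability density

$$
(1-\kappa\rho^2)^{d/2}\,\gamma_{\rho^2}(z_i-\theta)\,e^{D_i(\theta,z_i)}.
$$

This gives (2), so step 3 samples the conditional law of $\theta$.

We have $D_i\ge0$ and $(1-\kappa\rho^2)^{bd/2}\ge1/2$. Hence $\Pi$ dominates half the law of $(\theta,z_{1:b})$ with $z_i=\theta+\rho\xi_i$. Under that law $\bar z$ is sufficient for $\theta$. Both claims follow from monotonicity in (1) and Lemma 9, applied with $X=\sqrt b\,\theta$, $Y=\sqrt b\,\bar z$ and $h=\rho^2$. ∎

## Appendix B. Proof of Proposition 4

Let $G$ be the smooth centered Gaussian field on $\mathbb R^d$ with covariance $K(x,y)=e^{-|x-y|^2/(2\ell^2)}$. Note that $1\le\ell^2\le d^{2/3}$. Let $\chi$ be a smooth radial cutoff with values in $[0,1]$, equal to 1 on $B_d$ and to 0 off $B_{2d}$, with $\|\nabla^k\chi\|\le Cd^{-k}$ for $k=1,2$. Put $a=3\lambda^{-1}\log d$ and

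$$
\psi(x)=a\,\chi(x/2)\,G(x),\qquad \phi=e^{\lambda G-\lambda^2/2},\qquad \varphi=\chi\,e^{\lambda\min\{G,\lambda+3\}-\lambda^2/2}.
$$

Then $\varphi\le\phi$ and $\varphi\le e^{\lambda^2+9/2}$.

*Step 1: regularity.* For $k=0,1,2$, consider the process $(x,v)\mapsto\ell^k\partial_v^kG(x)$ on $B_{4d}\times S^{d-1}$. The spectral representation $K(x,y)=\mathbb Ee^{\mathrm i\xi^\top(x-y)/\ell}$ shows that its variance is at most 3 and that its canonical metric is at most $C(|x-x'|+|v-v'|)$. Its covering numbers at scale $u\le4$ are thus at most $(Cd/u)^{2d}$. By Dudley's bound and Markov's inequality, with probability at least $0.9$,

$$
\sup_{B_{4d}}\|\nabla^kG\|\le C\ell^{-k}\sqrt{d\log d},\qquad k=0,1,2, \tag{6}
$$

where $C$ is absolute.

On this event $\|\nabla^2\psi\|\le C/C_0$ and $|\nabla\psi(0)|\le C\ell/C_0$. Fix $C_0$ so that $\|\nabla^2\psi\|\le(\kappa-1)/2$. Then Assumption 1 holds, and $|\theta^\star|\le|\nabla\psi(0)|\le\sqrt d$. Since $\lambda^2\le d/2$, the function $\varphi$ is $e^{3d/4}$-Lipschitz.

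*Step 2: the target gives little weight to $\varphi$.* Because $\psi=aG$ on $B_{2d}$,

$$
\pi(\varphi)\le\int\phi\,e^{-aG}d\gamma_{1/m}\Big/\int_{B_d}e^{-aG}d\gamma_{1/m}.
$$

The numerator has mean $e^{a^2/2-a\lambda}=e^{a^2/2}d^{-3}$. The denominator has mean at least $0.9e^{a^2/2}$. Using $e^{a^2K}-1\le Ke^{a^2}$, its variance is at most

$$
e^{2a^2}\iint K\,d\gamma_{1/m}\,d\gamma_{1/m}=e^{2a^2}\Big(1+\frac2{m\ell^2}\Big)^{-d/2}=o(e^{a^2}),
$$

since $a\le3\log d$ and $\ell^2\le d^{2/3}$. By the inequalities of Markov and Chebyshev, $\pi(\varphi)\le40d^{-3}$ with probability at least $0.9$.

*Step 3: one spread law.* We amplify a second-moment estimate by Gaussian isoperimetry, following an idea used by Talagrand (2003) for partition functions. Fix a spread $q$ and its measure $q'$. Since $K\le N^{-10}$ when $|x-y|^2>\tau$, condition (4) gives

$$
\iint Ke^{\lambda^2K}dq'dq'\le3N^{-10}.
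$$

Define the random measure $\nu=\phi\,\mathbf 1\{G\le\lambda+3\}\,q'$. The following estimates hold.

- The variable $q'(\phi)$ has mean 1 and variance $\iint(e^{\lambda^2K}-1)\,dq'dq'\le3N^{-9}$.
- The nonnegative variable $q'(\phi)-\nu(1)$ has mean $\mathbb P(\mathcal N(0,1)>3)<0.002$.
- We have $\mathbb E\iint K^2d\nu\,d\nu\le3N^{-10}$.

Hence the event

$$
\mathsf A=\Big\{0.8\le\nu(1)\le1.1,\ \ \iint K^2d\nu\,d\nu\le N^{-9}\Big\}
$$

has probability at least $1/2$.

Let $G\in\mathsf A$, and let $h$ have Cameron–Martin norm at most $N$. In that space $h(x)=\langle h,K(x,\cdot)\rangle$. The operator $\int K(x,\cdot)\otimes K(x,\cdot)\,\nu(dx)$ has squared Hilbert–Schmidt norm $\iint K^2d\nu\,d\nu$. Therefore $\nu(h^2)\le N^{2-9/2}$, and so $\lambda\nu(|h|)\le2N^{-3/4}\le0.1$. The test function built from $G+h$ consequently satisfies

$$
q'(\varphi_{G+h})\ge\nu(e^{-\lambda|h|})\ge\nu(1)-\lambda\nu(|h|)\ge0.7 .
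$$

By the Gaussian isoperimetric inequality (Borell, 1975), the enlargement of $\mathsf A$ by this Cameron–Martin ball has probability at least $1-e^{-N^2/2}$. With at least that probability, $q(\varphi)\ge0.35$.

*Step 4: all spread laws.* Choose a spread representative from each class in Definition 2 that contains one. Step 3 holds for all representatives except with probability $e^{N-N^2/2}<0.1$. Fix a realization of $G$ for which this and Steps 1 and 2 hold. The Lipschitz bound then gives $q(\varphi)\ge0.35-e^{-d/4}\ge1/3$ for every spread $q\in\mathcal Q$. Finally,

$$
\tfrac13\,\omega\big(q_\zeta(\varphi)\ge\tfrac13\big)\le\tilde\pi(\varphi)\le\pi(\varphi)+\epsilon\sup\varphi .\qquad∎
$$

## Appendix C. Proofs of the Results of Section 4

### C.1 Lower Bounds

**Lemma 11.** *If the bias is at most $1/8$ and $\omega({\rm tr\,Cov}(q_\zeta)>t)\le\delta$, then $1/t_{\rm rel}\le C(t/d+\delta)$.*

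*Proof.* By smoothness, the conditional density of $\pi$ on any line is at most $\sqrt{b\kappa}$. The same bound holds for each coordinate marginal. Let $F_k$ be the $k$th coordinate minus its median under $\pi$, clipped to $[-1,1]$. Each event $\{\pm F_k\ge1/(4\sqrt{b\kappa})\}$ has $\pi$-probability at least $1/4$, hence $\tilde\pi$-probability at least $1/8$. Thus $\sum_k{\rm Var}_{\tilde\pi}(F_k)\ge cd$, whereas $\sum_k\mathcal E_\Pi(F_k)\le t+d\delta$. ∎

Take the target of Proposition 4, with $\lambda$ to be chosen. We may assume $\epsilon\le1/8$, since otherwise Theorem 5 is trivial.

Put $R=\pi(|\cdot|)+3\sqrt{\log d}\le3\sqrt d$ and $w=36\sqrt{d\log d}$. By concentration, the shell $\{R^2-w<|x|^2\le R^2\}$ has $\pi$-probability at least $1-d^{-3}$. Call $q$ *regular* if it gives this shell mass at least $0.9$. By Markov's inequality and Proposition 4, $q_\zeta$ is regular and not spread outside a set of $\omega$-probability

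$$
\delta\le C(d^{-3}+e^{\lambda^2}\epsilon). \tag{7}
$$

Fix such a conditional $q$, which is log-concave in all three theorems. Borell's lemma states that a log-concave law giving mass at least $3/4$ to $x_0+B_t$ satisfies $\int|x-x_0|^2dq\le Ct^2$. In particular, $\int|x|^2dq\le CR^2\le d^2/2$. The log-concave measure $q'=q(\cdot\,|B_R)$ must therefore violate (4). It remains to bound ${\rm tr\,Cov}(q)$.

*Proof of Theorem 5.* Take $\lambda=1$. Since (4) fails, some set $A=B_R\cap(x_0+B_{\sqrt\tau})$ has $q'(A)\ge N^{-11}$.

We use the midpoint argument of Arias-de-Reyna et al. (1998). The function $\Psi(u)=q'(|x|^2\le R^2-u)$ is log-concave, with $\Psi(0)=1$ and $\Psi(w)\le1/9$. Hence $\Psi(u)\le9^{-u/w}$ for $u\ge w$. Let

$$
t^2=24w\log N,\qquad A'=\{x\in B_R:|x-x_0|\ge\sqrt\tau+t\}.
$$

By the parallelogram identity, points of $(A+A')/2$ have squared norm at most $R^2-t^2/4$. Log-concavity gives

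$$
q'(A)\,q'(A')\le\Psi(t^2/4)^2\le N^{-24}.
$$

Thus $q(x_0+B_{\sqrt\tau+t})\ge3/4$, and Borell's lemma yields ${\rm tr\,Cov}(q)\le C(\tau+t^2)\le C\tau$. Now apply Lemma 11 and (7). ∎

For the remaining lower bounds, let $\mathcal Q$ be the Gaussian family, $N=d^4$ and $p=\lambda^2+11\log N$. Let $\sigma_1,\dots,\sigma_d$ be the eigenvalues of ${\rm Cov}(q)$, and let $X,X'$ be independent with law $q$. The failure of (4) implies

$$
e^{-p}\le\mathbb P(|X-X'|^2\le\tau)\le e^{p}\,\mathbb Ee^{-p|X-X'|^2/\tau}=e^p\prod_k(1+4p\sigma_k/\tau)^{-1/2}.
$$

Since $\log(1+4y)\ge\min\{1,y\}$, we obtain

$$
\sum_k\min\{\sigma_k,\tau/p\}\le4\tau. \tag{8}
$$

*Lower bound in Theorem 6.* Take $\lambda^2=L/8$, so that $p<d/4$. The $\sigma_k$ are all equal, so (8) forces ${\rm tr\,Cov}(q)\le4\tau$. Since $\epsilon\le e^{-L}\le d^{-2}$, (7) gives $\delta\le Cd^{-7/4}$. Lemma 11 now yields $1/t_{\rm rel}\le C\log^{5/2}d/\sqrt{dL}$. ∎

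*Lower bound in Theorem 7.* Since $m>1$ and $\psi$ is bounded, $\pi(e^{|x|^2/2})<\infty$. Exactness makes this integral finite under almost every $q_\zeta$, so $\sigma_k<1$ for all $k$. By (8), at most $4p$ eigenvalues exceed $\tau/p$, and therefore ${\rm tr\,Cov}(q)\le4\tau+4p$. For $\lambda^2=d^{1/3}\log^{5/3}d$, both terms are $O(d^{1/3}\log^{5/3}d)$. Apply Lemma 11 with $\delta\le Cd^{-3}$. ∎

### C.2 Upper Bound in Theorem 6

**Lemma 12.** *Let $W\in C^2$ satisfy $\|\nabla^2W\|\le\kappa$ and $|\nabla W(\theta^\star)|\le\kappa\sqrt d$. If $X$ is $|\nabla W|^2$ or $\Delta W$, then $\pi(e^{t(X-\pi(X))})\le e^{Cdt^2}$ for $|t|\le c$.*

*Proof.* The functions $H_1=|\nabla W|^2$ and $H_2=\nabla U^\top\nabla W$ have squared gradients at most $C(d+|\theta-\theta^\star|^2)$. The Bobkov–Götze inequality and (5) prove the stated bound for both.

For $|t|\le1/(2\kappa)$, the map $T(x)=x+t\nabla W(x)$ is a diffeomorphism. Changing variables, and using $\log(1+y)\ge y-y^2$ for $|y|\le1/2$, we get

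$$
1=\pi\big(e^{U-U\circ T}\det(I+t\nabla^2W)\big)\ge\pi\big(e^{t(\Delta W-H_2)-b\kappa t^2H_1/2-\kappa^2t^2d}\big).
$$

Since $H_1\le C(d+|\theta-\theta^\star|^2)$, the Cauchy–Schwarz inequality and (5) give $\pi(e^{t(\Delta W-H_2)/2})\le e^{Cdt^2}$ for $|t|\le c$. Integration by parts shows that $\pi(\Delta W)=\pi(H_2)$. A second application of Cauchy–Schwarz completes the proof. ∎

If $L=d$, Proposition 3 suffices. Assume that $2\log d\le L<d$, so that $\epsilon=e^{-L}$.

*Smoothed factors.* Normalize $f_i=e^{-U_i}$ so that $\pi=\prod_if_i$, and put $W_{i,r}=-\log(f_i*\gamma_r)$. This function is convex by Prékopa's theorem. For $z$ with density proportional to $f_i(z)\gamma_r(z-\theta)$,

$$
\nabla W_{i,r}(\theta)=\mathbb E\nabla U_i(z),\qquad \nabla^2W_{i,r}(\theta)=\mathbb E\nabla^2U_i(z)-{\rm Cov}(\nabla U_i(z)).
$$

At $\theta=\theta^\star$ the mode of $z$ is $\theta^\star$. Hence $W_{i,r}$ satisfies the hypotheses of Lemma 12.

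The heat equation gives

$$
U_i-W_{i,s}=\frac12\int_0^s\big(|\nabla W_{i,r}|^2-\Delta W_{i,r}\big)\,dr .
$$

Let $X_{i,s}$ be this function minus its mean under $\pi$. Jensen's inequality, Lemma 12 and the bounds $0\le\Delta W_{i,r}\le\kappa d$ and $\pi(|\nabla W_{i,r}|^2)\le Cd$ yield

$$
\pi(e^{tX_{i,s}})\le e^{Cds^2t^2}\ \text{ for }|t|s\le c,\qquad X_{i,s}\ge-Csd\ \text{ everywhere}. \tag{9}
$$

*The scheme.* Let $L_k=2^kL$, and let $n$ be the first index with $L_n\ge d$. Put $\eta=1/(100b)$. For $0\le k\le n$ and a small constant $c_1$, define

$$
s_k=\frac{c_1}{\sqrt{dL_k}},\qquad g_{ik}=f_i\,e^{X_{i,s_k}-\eta},\qquad \tilde f_i=\max\{f_i,g_{i0},\dots,g_{in}\}.
$$

Each $g_{ik}$ is a constant multiple of $f_i*\gamma_{s_k}$. Set $\tilde f=\prod_i\tilde f_i$, $Z=\int\tilde f$ and $\tilde\pi=\tilde f/Z$.

Given $\theta\sim\tilde\pi$, node $i$ draws $k_i\in\{0,\dots,n\}$ with probability $w_{k_i}\propto2^{-k_i/(2b)}$. With probability $g_{ik_i}(\theta)/\tilde f_i(\theta)$, it performs its SGS update with $\rho^2=s_{k_i}$ and sends $(k_i,z_i)$. Otherwise it vetoes.

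Given $\mathbf k=(k_1,\dots,k_b)$ and no veto, the joint density is proportional to $\prod_if_i(z_i)\gamma_{s_{k_i}}(z_i-\theta)$. Thus

$$
\theta=\bar z+\sqrt h\,\xi,\qquad h^{-1}=\sum_is_{k_i}^{-1},\qquad \bar z=h\sum_iz_i/s_{k_i},
$$

and the augmentation is scalar. The law of $z_{1:b}$ is 1-strongly log-concave, and so is that of the convex combination $\bar z$. This part of $\Pi$ has $\theta$-marginal $Z^{-1}w_{\mathbf k}g_{\mathbf k}$, where $w_{\mathbf k}=\prod_iw_{k_i}$ and $g_{\mathbf k}=\prod_ig_{ik_i}$.

*Bias.* Let $S_k$ be the set where $|X_{i,s_l}|>\eta$ for some $i$ and some $l\ge k$. If $c_1$ is small enough, (9) with $t=\pm8L_l/\eta$ gives $\pi(|X_{i,s_l}|>\eta)\le2e^{-7L_l}$. With $t=\pm2b$ it gives $\pi((\tilde f/\pi)^2)\le C(n+1)$. By Cauchy–Schwarz,

$$
\int_{S_k}\tilde f\le C\sqrt{n+1}\,e^{-7L_k/2}\le e^{-3L_k}. \tag{10}
$$

We have $\tilde f\ge\pi$, with equality off $S_0$. Hence $1\le Z\le1+e^{-3L}$, and the bias is at most $e^{-3L}\le\epsilon$.

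*Relaxation time.* Off $S_k$ we have $e^{-2\eta}f_i\le g_{il}\le f_i$ for all $l\ge k$. It follows that

$$
\tilde f\le2\sum_{\max_i k_i\le k}g_{\mathbf k}\qquad\text{off }S_k. \tag{11}
$$

For $k=n$ this holds everywhere, because $X_{i,s_n}\ge-Cc_1\ge-\eta$ by (9). Also, $\int g_{\mathbf k}\ge e^{-2b\eta}(1-\pi(S_0))\ge0.9$.

Let $0\le F\le1$ with $0<u=\tilde\pi(F>0)\le1/2$. Since $g_{\mathbf k}\le\tilde f$, the normalized $g_{\mathbf k}$ gives $\{F>0\}$ mass at most $1.2u\le\sqrt u$. Let $k$ be the first index with $e^{-3L_k}\le u/8$, or $n$ if there is none.

When $\max_ik_i\le k$, we have $h\ge s_k/b$ and $w_{\mathbf k}\ge c2^{-k/2}$. Apply Lemma 9 to each such part of $\Pi$ and sum. By (10) and (11),

$$
\mathcal E_\Pi(F)\ge c\,2^{-k/2}\min\{1,s_k\log(1/u)\}\,\big(\tilde\pi(F^2)-u/8\big).
$$

If $k=0$, the prefactor is at least $c/\sqrt{dL}$. If $k\ge1$, then $u<8e^{-3L_{k-1}}$, so $\log(1/u)\ge L_k$ and the prefactor is at least $c\sqrt{L/d}\ge c/\sqrt{dL}$. Lemma 10 completes the proof. ∎

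### C.3 Upper Bound in Theorem 7

Choose a large constant $C_2$ and then a small constant $c_2$, and set

$$
j=\lfloor c_2(d/\log d)^{1/3}\rfloor,\qquad r=C_2\sqrt j,\qquad s=\frac1{8\kappa},\qquad \beta_i=\frac{\pi(\Delta U_i)}d\in[1,\kappa].
$$

The master draws a uniform $j$-dimensional subspace $V$ and broadcasts the slice $H=\theta+V$. Let $y$ be the point of $H$ nearest to $\theta^\star$, and write $\theta=y+v$. Call $H$ *good for $i$* if some affine function $\Lambda_i$ on $V$ satisfies

$$
\big|U_i(y+x)-\Lambda_i(x)-\beta_i|x|^2/2\big|\le1\qquad\text{for all }x\in V,\ |x|\le2r. \tag{12}
$$

These functions form a compact convex set. We select the one whose coefficients have least Euclidean norm. It depends on $H$ but not on the position of $\theta$ in $H$.

**Lemma 13.** *If $\theta\sim\pi$, then with probability at least $1-Ce^{-j}$ we have $|v|\le r/2$ and $H$ is good for every $i$.*

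*Proof.* By (5), $|\theta-\theta^\star|\le3\sqrt d$ except with probability $e^{-d}$. By concentration on the sphere, the projection of a fixed unit vector on $V$ has norm at most $C\sqrt{j/d}$ except with probability $e^{-j}$. Since $v$ is the projection of $\theta-\theta^\star$ on $V$, the claim about $v$ holds for large $C_2$.

Let $O\in\mathbb R^{d\times j}$ be a uniform orthonormal frame spanning $V$, and put

$$
\Xi(x)=U_i(\theta+Ox)-U_i(\theta)-\nabla U_i(\theta)^\top Ox-\beta_i|x|^2/2 .
$$

If $|v|\le r$ and $\sup_{|x|\le3r}|\Xi(x)|\le1$, then (12) holds. For fixed $x\ne0$, the vector $e=Ox/|x|$ is uniform on the sphere and independent of $\theta$, and

$$
\Xi(x)=\int_0^{|x|}(|x|-t)\,Y(\theta+te,e)\,dt,\qquad Y(\theta,e)=e^\top\nabla^2U_i(\theta)e-\beta_i .
$$

Take $p=2j\log d\le d$. The map $e\mapsto e^\top\nabla^2U_i(\theta)e$ is $2\kappa$-Lipschitz on the sphere, with mean $\Delta U_i(\theta)/d$. Lemma 12 gives $\|\Delta U_i-d\beta_i\|_{L^{2p}(\pi)}\le C\sqrt{pd}$. Together with spherical concentration, this yields $\|Y(\theta,e)\|_{2p}\le C\sqrt{p/d}$.

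Relative to the law of $(\theta,e)$, the pair $(\theta+te,e)$ has density $(z,e)\mapsto\pi(z-te)/\pi(z)$. Its squared $L^2$ norm is at most $\exp(b\kappa t^2)$, because smoothness gives

$$
\pi(z-te)^2\le\exp(b\kappa t^2)\,\pi(z)\,\pi(z-2te).
$$

For $t\le3r$ we have $t^2\le Cp$. The inequalities of Cauchy–Schwarz and Minkowski therefore give

$$
\|\Xi(x)\|_p\le Cj\sqrt{p/d}\le Cc_2^{3/2},\qquad |x|\le3r .
$$

For small $c_2$, Markov's inequality yields $\mathbb P(|\Xi(x)|>1/2)\le\exp(-p)=d^{-2j}$.

On the ball $\{|x|\le3r\}$, the function $\Xi$ is $3\kappa r$-Lipschitz. This ball has a $1/(6\kappa r)$-net with at most $(1+36\kappa r^2)^j\le d^j$ points. A union bound over the net and over $i$ proves the lemma. ∎

*The slice update.* Node $i$ vetoes if $H$ is not good for $i$. Otherwise it sends $\Lambda_i$ and a point $z_i\in V$ drawn from the sub-probability density

$$
Q_i(v,z)=\exp\big\{U_i(y+v)-\Lambda_i(v)-\beta_i|v|^2/2-1\big\}\,\mathbf 1\{|z|\le r\}\,\gamma_s(z-v),
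$$

and it vetoes with the remaining probability. Here $\gamma_s$ is the Gaussian density on $V$.

We check that the mass of $Q_i(v,\cdot)$ is at most 1 for every $v$. For $|v|\le2r$, this follows from (12). For $|v|>2r$, let $J=U_i(y+\cdot)-\Lambda_i$. Since $J(0)\le1$ and $J\ge-1$ on the unit ball, smoothness gives $|\nabla J(0)|\le2+\kappa/2$. Hence $J(v)-1\le\kappa|v|^2$, as $2r\ge5$. On the other hand,

$$
\int_{|z|\le r}\gamma_s(z-v)\,dz\le e^{-(|v|-r)^2/(2s)}\le e^{-\kappa|v|^2}.
$$

Let $\Pi_1$ be the joint law of $\theta\sim\pi$, the slice and the replies. It has no bias. Given $H$ and replies containing no veto, the factors $e^{-U_i}$ cancel, and $v$ has density proportional to

$$
\exp\Big\{-\sum_i\Big[\Lambda_i(v)+\frac{\beta_i|v|^2}2+\frac{|z_i-v|^2}{2s}\Big]\Big\}
$$

on all of $V$. Thus $\Pi_1$ is Gaussian.

*Its Dirichlet form.* Let $\Pi_0$ be the law of $(\theta,H,z_{1:b})$ when $z_i=v+\sqrt s\,\xi_i$, with independent standard Gaussian vectors $\xi_i$ in $V$. Let $\mathsf E$ be the event of Lemma 13 intersected with $\{\max_i\sqrt s\,|\xi_i|\le r/2\}$. Then $\Pi_0(\mathsf E^c)\le Ce^{-j}$, and (12) gives $\Pi_1\ge e^{-2b}\mathbf 1_{\mathsf E}\,\Pi_0$. For $0\le F\le1$, we may restrict the infimum in (1) to $0\le\hat F\le1$. Consequently,

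$$
e^{2b}\mathcal E_{\Pi_1}(F)+Ce^{-j}\ge\mathcal E_{\Pi_0}(F)\ge c\,\mathbb E\,{\rm Var}(F\mid H),
$$

where the last step applies Lemma 9 on each slice.

Ascolani et al. (2024, Corollary 3.7) prove that the random-scan Gibbs sampler with $n$ coordinate blocks has spectral gap at least $1/(\kappa n)$ for a strongly log-concave target with condition number $\kappa$. Equivalently,

$$
{\rm Var}_\pi(F)\le\kappa\sum_{l=1}^n\mathbb E\,{\rm Var}(F\mid\theta_{-l}).
$$

Apply this in a uniformly random orthonormal basis, with $\lceil d/j\rceil$ blocks of size at most $j$. Enlarging a block only increases its term, so averaging gives ${\rm Var}_\pi(F)\le\kappa\lceil d/j\rceil\,\mathbb E\,{\rm Var}(F\mid H)$.

If $u=\pi(F>0)\le1/2$, then ${\rm Var}_\pi(F)\ge\pi(F^2)/2$. We conclude that

$$
\mathcal E_{\Pi_1}(F)\ge c\,\frac jd\,\pi(F^2)-Ce^{-j}. \tag{13}
$$

*The final scheme.* The master chooses between the slice update and Algorithm 1 with a fair coin, which is included in $\zeta$. This is an unbiased Gaussian augmentation whose Dirichlet form is the average of the two forms.

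For $u\ge e^{-j/2}$, (13) gives the hypothesis of Lemma 10 with $\Gamma=cj/d$. For $u<e^{-j/2}$, (3) gives the same. Hence $t_{\rm rel}\le Cd/j\le Cd^{2/3}\log^{1/3}d$. ∎
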